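# The second-order term of the minimax risk in a deconvolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear transform of the solution of a convolution equation is estimated on $(-T,T)$. The noise is stationary Gaussian of fixed level, and the solution lies in an ellipsoid. Ermakov (1992) found the limit $\Psi$ of the minimax risk per unit time as $T\to\infty$. Under his assumptions we bound the remainder from both sides. If, in addition, two explicit functions of frequency have half a derivative in $L_2$ and one level set has measure zero, the risk equals $\Psi-(\gamma+\kappa)/(2T)+o(1/T)$. Both constants are positive and are given by variational problems. The constant $\gamma$ comes from the ends of the interval and is attained by linear estimators. The constant $\kappa$ is the further gain of nonlinear ones.

## 1. Introduction

Suppose that we observe
$$y(t)=(a*x)(t)+\varepsilon\xi(t),\qquad t\in\mathbb R,$$
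where $a$ is known and $\xi$ is a centred stationary Gaussian process with spectral density $R$, possibly a white noise. We estimate $u=h*x$, where $h$ is a known generalized function. The solution is assumed to lie in
$$Q_T=\{x=b*z:\ \|z\|^2\le 2P_0T,\ \operatorname{supp}z\subseteq[-T,T]\}.$$
All functions of time are real. We write $A,B,H$ for the Fourier transforms of $a,b,h$, with the convention $A(\omega)=\int e^{2\pi i\omega t}a(t)\,dt$. The maximal risk of an estimator is
$$\rho_T(u^*)=\sup_{x\in Q_T}\frac1{2T}\int_{-T}^TE_x(u^*(t)-u(t))^2\,dt .$$
Let $\rho_T$ be its infimum over all estimators, and $\rho_T^L$ its infimum over linear ones. Throughout, $\varepsilon$ is fixed.

Ermakov [1], building on Pinsker [2] and on his own paper [3], proved that $\rho_T$ tends to an explicit limit $\Psi$, which is attained by a time-invariant filter. His theorem gives no rate of convergence. We bound $\Psi-\rho_T$ from both sides under the same assumptions. Under a mild additional regularity condition we find the exact second-order terms of $\rho_T$ and $\rho_T^L$.

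The refinements of Pinsker's theorem known to us concern diagonal models. Belitser and Levit [4] and Allard [5] bound the relative gap between the linear and the unrestricted risks. In [5] the bound is roughly $(\ln N/N)^{1/2}$, where $N$ is the effective dimension, and it is used to obtain a second-order term for Sobolev ellipsoids in small noise. Here $N$ is of order $T$, so such a bound is much larger than the term we seek. Second-order minimaxity in other problems is studied in [6, 7], and priors on a Euclidean sphere in [8, 9]. Our model is not diagonal, because restriction to $(-T,T)$ does not commute with convolution. For general non-commuting models, [10] gives the minimax risk up to a logarithmic factor.

The proof runs as follows. Duality for linear estimators (compare [11]) expresses $\Psi-\rho_T^L$ as the minimum of a sum of non-negative terms. This minimum splits into two problems on half-lines. To join their solutions we use the IMS localization formula [12].

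The difference $\rho_T^L-\rho_T$ has another source. The energy of the signal cannot fluctuate above $2P_0T$, and a nonlinear estimator can detect this constraint in the empirical spectrum. We compute the resulting gain for an arbitrary nearly least favourable prior. We then attain the smallest gain by prescribing the joint law of the energies in finitely many frequency bands. The rougher bound of theorem 1 uses the van Trees argument [13] on a sphere.

## 2. Main results

Put
$$L=HB,\qquad J=\frac{|AB|^2}{\varepsilon^2R},\qquad M=J^{1/2}.$$
We assume the following.

(i) $L$ is a non-zero bounded function in $L_2(\mathbb R)$, and $L(\omega)\to0$ as $|\omega|\to\infty$.

(ii) $J$ is bounded, and is bounded away from zero on every bounded set.

Apart from the trivial case $L=0$, these conditions follow from assumptions (i) and (ii) of [1]. Define $\mu>0$ and $\Psi$ by
$$P_0\mu=\int\frac{(|L|-\mu)_+}{J}\,d\omega,\qquad \Psi=P_0\mu^2+\int\frac{(|L|-\mu)_+^2}{J}\,d\omega. \tag{2.1}$$
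These agree with (2.1) and (2.2) of [1], where the factor $|AB|^2$ in (2.1) is to be read as $|AB|^{-2}$. The filter $u^{**}$ of [1] has frequency response $A^{-1}H(1-\mu/|L|)_+$. Put
$$G=\frac LJ\Big(1-\frac\mu{|L|}\Big)_+,\qquad \beta=L-JG,\qquad \sigma=\frac{|G|}\mu,\qquad\lambda=\sigma+\frac1J .$$
Then $|\beta|=\min(|L|,\mu)$, $\bar\beta G=\mu^2\sigma$ and $\int\sigma=P_0$. The functions $G$ and $\sigma$ vanish outside the bounded set $\mathcal A=\{|L|>\mu\}$, and on this set $\lambda=|L|/(\mu J)$.

If $F$ is the Fourier transform of $f\in L_2(\mathbb R)$, put
$$N_T(F)=\int\min(|t|,2T)|f(t)|^2dt=\frac1{2\pi^2}\iint|F(\omega)-F(\omega')|^2\,\frac{\sin^22\pi T(\omega-\omega')}{(\omega-\omega')^2}\,d\omega\,d\omega'. \tag{2.2}$$
Always $N_T(F)=o(T)$. The limit $N_\infty(F)=\int|t||f|^2dt$ is finite exactly when $F$ belongs to the Sobolev space $W_2^{1/2}$.

**Theorem 1.** *Assume (i) and (ii). There are constants $c,C>0$ such that for all $T\ge1$*
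$$cN_T(G)\le 2T(\Psi-\rho_T^L)\le2T(\Psi-\rho_T)\le C\Big(N_T(G)+\sqrt{N_T(G)N_T(L)}\Big).$$

In particular $\rho_T\to\Psi$, as in [1], and $\Psi-\rho_T$ is never of smaller order than $1/T$. If $N_\infty(L)<\infty$, its exact order is $N_T(G)/T$. In that case the order is $1/T$ if and only if $N_\infty(G)<\infty$.

To find the constant we add one assumption.

(iii) $N_\infty(L)<\infty$, $N_\infty(G)<\infty$, and the set $\{|L|=\mu\}$ has measure zero.

A function of $\omega$ will also denote the corresponding Fourier multiplier on $L_2(\mathbb R)$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

Let $P_\pm$ be the projections onto $L_2(\mathbb R_\pm)$. For bounded operators $U,V:\ell_2\to L_2(\mathbb R)$ with columns $u_i,v_i$, put
$$\mathcal E(U,V)=\sum_i\big(\mu\|u_i\|^2+\mu\|v_i\|^2-2\langle u_i,\beta v_i\rangle\big).$$
Every term of this sum is non-negative. Define
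$$\gamma_\pm=\inf_{U,V:\ \ell_2\to L_2(\mathbb R_\pm)}\big\{\|(UV^*-P_\pm G)M\|_2^2+\mathcal E(U,V)\big\},\qquad\gamma=\gamma_++\gamma_- . \tag{2.3}$$

Next, let $\mathcal H$ be the space of real even functions in $L_2(\mathcal A)$, on which $\sigma$ and $\lambda$ act by multiplication. Call a bounded operator $S$ on $\mathcal H$ *admissible* if $S\ge0$ and $S1=0$. Define
$$\kappa(S)=2\mu^2\big\|\lambda^{-1/2}(S-\sigma^2)(S+\lambda^2-\sigma^2)^{-1/2}\big\|_2^2,\qquad \kappa=\inf_{S\text{ admissible}}\kappa(S). \tag{2.4}$$
The inverse exists because $\lambda^2-\sigma^2\ge J^{-2}$.

**Theorem 2.** *Assume (i)–(iii). Then $0<\gamma<\infty$ and $0<\kappa<\infty$, and as $T\to\infty$*
$$\rho_T(u^{**})=\Psi+o(T^{-1}),\qquad \rho_T^L=\Psi-\frac{\gamma}{2T}+o(T^{-1}),\qquad \rho_T=\Psi-\frac{\gamma+\kappa}{2T}+o(T^{-1}).$$

*Remark.* With all integrals taken over $\mathcal A$,
$$\frac{2\mu^2\int\sigma^4/\lambda}{\int(\lambda^2-\sigma^2)}\ \le\ \kappa\ \le\ \frac{2\mu^2\int\sigma^4/\lambda\ \int\sigma^4/\lambda^2}{\int\sigma^2\ \int(\sigma^2-\sigma^4/\lambda^2)}. \tag{2.5}$$
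For the left inequality, apply the operator in (2.4) to the vector $(S+\lambda^2-\sigma^2)^{1/2}1$. The right inequality is (3.14) below with a single cell.

*Remark.* By (2.2), $N_\infty(G)<\infty$ whenever $N_\infty(L)<\infty$ and $J$ is locally Lipschitz. The condition on the level set fails for at most countably many values of $P_0$.

*Example 1.* Let $u$ be the $k$th derivative of $x$, and let $B=(1+\omega^2)^{-s/2}$ with $s>k+1/2$. If $J$ is positive, bounded and locally Lipschitz, theorem 2 applies for all $P_0$ and $\varepsilon$. This covers both polynomial and exponential decay of $A$.

*Example 2.* Assume (i) and (ii). Let $L$ have compact support, let $L$ and $J$ be piecewise Lipschitz, and let $G$ have a jump. Then $N_T(G)\asymp\ln T$ and $N_T(L)=O(\ln T)$, so $\Psi-\rho_T\asymp T^{-1}\ln T$.

## 3. Proof of theorems

Put $n=2T$, and let $P$ be the projection onto $L_2(-T,T)$. The letters $c,C$ denote positive constants independent of $T$. For operators we write $\langle X,X'\rangle=\operatorname{tr}X^*X'$. We shall use
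$$\|PF\|_2^2=n\int|F|^2,\qquad\|PF(I-P)\|_2^2=N_T(F),\qquad\|\phi F\phi\|_1\le\|\phi\|^2\int|F|,$$
where $\phi$ is multiplication by a function of time and $\|\phi\|$ is the $L_2$ norm of that function. Fix a symmetric frequency interval outside which $|L|\le\mu/2$, and let $\Pi$ be the projection onto it.

After filtering with response $M/(AB)$, the observation becomes
$$Y=Mz+\zeta,\qquad z=Pz,\quad\|z\|^2\le nP_0,$$
where $\zeta$ is standard white noise. The target is $PLz$. Put $r_T=n\rho_T$ and $r_T^L=n\rho_T^L$.

A linear estimator $KY$ has risk $\|K\|_2^2+\|Dz\|^2$, where $D=PLP-KMP$. For the filter $u^{**}$ these operators are
$$K_0=PGM,\qquad D_0=P\beta P,\qquad\text{and}\qquad \|K_0\|_2^2+\mu^2nP_0=n\Psi .$$
Let $r(\pi)$ be the Bayes risk of a prior $\pi$. Let $r(\Sigma)=\min_K(\|K\|_2^2+\operatorname{tr}D\Sigma D^*)$. This is both the Bayes risk of $N(0,\Sigma)$ and the best linear risk for any prior with second moment operator $\Sigma$.

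For a trace class operator $X=PXP$ put
$$\mathcal F(X)=2\langle X,L\rangle-\|XM\|_2^2-\frac{\|X\|_1^2}{nP_0},\qquad \Delta(X)=\|(X-PG)M\|_2^2+2\big(\mu\|X\|_1-\langle X,\beta\rangle\big).$$
Substituting $L=JG+\beta$ gives
$$n\Psi-\mathcal F(X)=\Delta(X)+\frac{(\|X\|_1-\mu nP_0)^2}{nP_0}. \tag{3.1}$$

Theorem 1 rests on lemmas 1–3.

**Lemma 1.** *We have $r_T=\sup r(\pi)$, over finitely supported priors on the ball. Also $r_T^L=\sup_{\operatorname{tr}\Sigma=nP_0}r(\Sigma)=\sup_X\mathcal F(X)$, where $\Sigma$ and $X$ may be taken of finite rank.*

**Lemma 2.** *If $X$ has finite rank, then $\Delta(X)\ge cN_T(G)$ and $\|X\|\le C(1+\Delta(X))$.*

**Lemma 3.** *If $X\ne0$ and $\|X\|_2^2>3\|X\|^2$, then*
$$r_T\ge\mathcal F(X)-\|X\|\Big(2\sup|L|+3\|X\|\sup J+\frac{\|X\|_1}{nP_0}\Big).$$

*Proof of theorem 1.* The first inequality follows from (3.1) and lemmas 1 and 2. The second is trivial.

For the third, take $X=PGP$. Then $\|X\|\le\sup|G|$, $\|X\|_1\le\mu nP_0$ and $\|X\|_2^2\sim n\int|G|^2$. The function $\beta$ is the projection of $L$ onto a disc, so $N_T(\beta)\le N_T(L)$ by (2.2). Hence
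$$\langle X,\beta\rangle=\mu^2nP_0-\langle PG(I-P),P\beta(I-P)\rangle\ge\mu^2nP_0-\sqrt{N_T(G)N_T(L)},$$
and therefore
$$\mathcal F(X)\ge n\Psi-N_T(G)\sup J-2\sqrt{N_T(G)N_T(L)} .$$
For large $T$, lemma 3 gives $r_T\ge\mathcal F(X)-C$. This constant, and the remaining bounded range of $T$, are absorbed because $N_T(G)\ge N_1(G)>0$. □

*Proof of lemma 1.* We use the following minimax theorem [14, ch. 6]. Let a function be convex and weakly lower semicontinuous in its first argument, on a closed convex subset of a Hilbert space, and concave in its second argument. If its sublevel sets are bounded for some value of the second argument, then $\inf\sup=\sup\inf$.

Estimators may be projected onto a ball containing all the targets. They then form a bounded closed convex set in the $L_2$ space of the law of $\zeta$, and each risk is convex and continuous on this set. This gives the first assertion.

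For the second, write
$$nP_0\|D\|^2=\sup_\Sigma\operatorname{tr}D\Sigma D^*=\sup_X\Big\{2\langle X,D\rangle-\frac{\|X\|_1^2}{nP_0}\Big\}.$$
Add $\|K\|_2^2$ and exchange the supremum with the infimum over $K$. In the last form the minimum is attained at $K=XM$ and equals $\mathcal F(X)$. □

*Proof of lemma 2.* Take a singular value decomposition $Xv_i=s_iu_i$. Complete $(u_i)$ to an orthonormal basis of $L_2(-T,T)$, putting $s_i=0$ for the added vectors. Then $\Delta(X)=\sum\Delta_i$, where
$$\Delta_i=\|M(s_iv_i-G^*u_i)\|^2+2s_i(\mu-\langle u_i,\beta v_i\rangle).$$
Let $t_i=\|(I-\Pi)v_i\|^2$. Since $\|\beta v_i\|^2\le\mu^2(1-3t_i/4)$,
$$\Delta_i\ge c\|\Pi(s_iv_i-G^*u_i)\|^2+\tfrac34\mu s_it_i .$$

Put $g=\sup|G|$. If $s_i\le4g$, then, because $G=\Pi G$ and $v_i=Pv_i$,
$$\Delta_i\ge c\|s_iv_i-G^*u_i\|^2\ge c\|(I-P)G^*u_i\|^2 .$$
If $s_i>4g$, then either $t_i\ge3/4$ or $\|\Pi(s_iv_i-G^*u_i)\|\ge s_i/4$. In both cases $\Delta_i\ge cs_i$. This bounds $\|X\|$, and it again gives $\Delta_i\ge c\|(I-P)G^*u_i\|^2$, since the last norm is at most $g$. Summing over $i$ completes the proof. □

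*Proof of lemma 3.* By truncating the singular value decomposition, we may assume that $X$ has finite rank. Let $Xv_i=s_iu_i$ with $s_1\ge s_2\ge\dots>0$. Put $\nu=\|X\|_1/(nP_0)$ and $d_i=s_i/\nu$, so that $\sum d_i=nP_0$.

Let $z=\sum\theta_iv_i$ and $\varrho=\sum d_i\theta_i^2$. Give $\theta$ the law on the sphere $\|\theta\|^2=nP_0$ with density proportional to $\varrho\varphi$, where $\varphi=\exp(-\sum\theta_i^2/2d_i)$. Put
$$w_i=d_i\theta_i/\sqrt\varrho,\qquad\tau=\operatorname{diag}(d_i)-ww^{\mathsf T},\qquad p_i=\theta_i-d_i^2\theta_i/\varrho .$$
Then $\|w\|^2\le d_1$. Also $\tau\theta=0$, so the rows of $\tau$ are tangent to every sphere centred at zero. Direct differentiation gives
$$\sum_k\partial_k(\varrho\varphi\tau_{ik})=\varphi\Big(-\varrho p_i+d_i\theta_i\big(\|\theta\|^2-\sum_kd_k\big)\Big).$$
On our sphere the last term vanishes. Hence, for smooth $f$,
$$E\,p_if=E(\tau\nabla f)_i. \tag{3.2}$$
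Take $f=d_i\theta_i/\varrho$ and sum over $i$. We obtain
$$1=E\,\frac{\sum d_i^2-2\sum d_iw_i^2+2\|w\|^4}{\varrho}\ge d_1^2\,E\varrho^{-1}.$$
Consequently $E\|p\|^2\le nP_0+d_1^3E\varrho^{-1}\le nP_0+d_1$.

For a bounded estimator $u^*$ put $e_i=\langle u^*-PLz,u_i\rangle$. Let $\psi_k=\langle Mv_k,\zeta\rangle$ be the scores, and let $\Lambda_{ik}=\langle u_i,Lv_k\rangle$. Then $\partial_kE_\theta e_i=E_\theta e_i\psi_k-\Lambda_{ik}$, so (3.2) gives $E\langle e,\tau\psi-p\rangle=E\operatorname{tr}\tau\Lambda$. Therefore
$$E\|e\|^2\ge2\nu E\operatorname{tr}\tau\Lambda-\nu^2E\|\tau\psi\|^2-\nu^2E\|p\|^2 .$$
It remains to note that $\nu\operatorname{tr}\tau\Lambda\ge\langle X,L\rangle-s_1\sup|L|$ and $\nu^2E_\theta\|\tau\psi\|^2\le\|XM\|_2^2+3s_1^2\sup J$. □

From now on we assume (i)–(iii). By theorem 1,
$$n\Psi-C\le r_T\le r_T^L\le n\Psi .$$

We say that a uniformly bounded family of operators has *symbol* $F\in L_2\cap L_\infty$ if it differs from $PFP$ by $o(\sqrt n)$ in Hilbert–Schmidt norm. Since $N_T(F)=o(n)$, both $PF$ and $FP$ have symbol $F$. It follows that symbols multiply under products of such families, and under products with bounded multipliers. If $X,X'$ have symbols $F,F'$, then $\langle X,X'\rangle/n\to\int\bar FF'$.

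Theorem 2 rests on lemmas 4–7.

**Lemma 4.** *We have $n\Psi-r_T^L\to\gamma$ and $n(\Psi-\rho_T(u^{**}))\to0$.*

**Lemma 5.** *Let $\pi=\pi_T$ be priors on $L_2(-T,T)$ with $E\|z\|^2\le nP_0$ and $r(\pi)\ge n\Psi-C$. Let $\Sigma$ be the second moment operator of $\pi$, and let $K$ attain $r(\Sigma)$. Then:*

*(a) $nP_0-E\|z\|^2\le C$ and $E\langle z,(\mu^2-|\beta|^2)z\rangle\le C$;*

*(b) $\Sigma$, $K$ and $D$ are uniformly bounded and have symbols $\sigma$, $GM$ and $\beta$;*

*(c) $E|\langle z,Vz\rangle-\operatorname{tr}V\Sigma|\le C\|V\|_2$ for every Hilbert–Schmidt operator $V$.*

**Lemma 6.** $\liminf(r_T^L-r_T)\ge\kappa$.

**Lemma 7.** $\limsup(r_T^L-r_T)\le\kappa$.

*Proof of theorem 2.* The three expansions follow from lemmas 4, 6 and 7. Theorem 1 shows that $0<\gamma<\infty$, and (2.5) shows that $0<\kappa<\infty$. □

*Proof of lemma 4.* Let $W$ be the multiplier on $L_2\oplus L_2$ given by the non-negative matrix $\begin{pmatrix}\mu&-\beta\\-\bar\beta&\mu\end{pmatrix}$. Then
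$$\mathcal E(U,V)=\operatorname{tr}W^{1/2}ZW^{1/2},\qquad Z=\begin{pmatrix}UU^*&UV^*\\VU^*&VV^*\end{pmatrix}.$$
Every bounded $Z\ge0$ has this form. If $U,V$ are Hilbert–Schmidt and $X=UV^*$, then
$$\mathcal E(U,V)\ge2(\mu\|X\|_1-\langle X,\beta\rangle). \tag{3.3}$$
Equality holds when $U,V$ have the columns $\sqrt{s_i}\,u_i$, $\sqrt{s_i}\,v_i$ obtained from the singular value decomposition of $X$.

*Lower bound.* By (3.1), choose $X_T$ of finite rank with $\Delta(X_T)\le n\Psi-r_T^L+1/n$. Let $Z_T$ give equality in (3.3). By lemma 2 the operators $Z_T$ are uniformly bounded.

Translate $Z_T$ so that the left, respectively right, end of the interval is at zero. Every subsequence has a further subsequence along which these translates converge weakly to non-negative operators $Z_\pm$ on the two half-lines.

Each of the two terms of $\Delta(X_T)$ is the trace of a non-negative operator. Bound it from below by its diagonal sum over two fixed finite orthonormal families of compactly supported functions, one translated to each end. For large $T$ the two families are orthogonal to each other. Pass to the limit, using weak lower semicontinuity of the norm, and then enlarge the families to bases. This gives $\liminf(n\Psi-r_T^L)\ge\gamma_++\gamma_-$. In particular $\gamma_\pm<\infty$.

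*Localization.* Put $\phi(t)=\cos(\pi t/4T)$ for $|t|\le2T$ and $\phi(t)=0$ otherwise. Put $\tilde\phi=(1-\phi^2)^{1/2}$. If $N_\infty(F)<\infty$, dominated convergence gives
$$\|[\phi,F]\|_2^2+\|[\tilde\phi,F]\|_2^2\le C\int|f(t)|^2\min(t^2/T,T)\,dt\to0 . \tag{3.4}$$
This applies to $F=G$ and to $F=\beta$.

Take $U,V$ on a half-line for which the functional in (2.3) is finite. Put $X=UV^*$ and $\Xi=X-P_\pm G$. Since $W\ge\mu/2$ on the range of $I-\Pi$, the operators $(I-\Pi)U$ and $(I-\Pi)V$ are Hilbert–Schmidt. So is $\Xi\Pi$, by (ii). Hence $\Xi$ is Hilbert–Schmidt, and so are the restrictions of $U$ and $V$ to any bounded time interval. By (3.4), $[\phi,X]$ and $[\tilde\phi,X]$ tend to zero in Hilbert–Schmidt norm.

Let $\beta_\phi=\beta-\phi\beta\phi-\tilde\phi\beta\tilde\phi$. Expanding each term of $\mathcal E$ and dropping the non-negative part containing $\tilde\phi$, we obtain
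$$\mathcal E(\phi U,\phi V)\le\mathcal E(U,V)+2\operatorname{tr}U^*\beta_\phi V .$$
The kernel of $\beta_\phi$ is the kernel of $\beta$ multiplied by
$$\tfrac12(\phi(s)-\phi(t))^2+\tfrac12(\tilde\phi(s)-\tilde\phi(t))^2 .$$
It is square integrable, and it vanishes when both $s$ and $t$ lie outside $[-2T,2T]$. Thus the trace exists and equals the integral of the product of the kernels of $X$ and $\beta_\phi$. By the Cauchy–Schwarz inequality,
$$2|\operatorname{tr}U^*\beta_\phi V|\le\|[\phi,X]\|_2\|[\phi,\beta]\|_2+\|[\tilde\phi,X]\|_2\|[\tilde\phi,\beta]\|_2\to0 .$$

*Upper bound.* Take nearly optimal pairs $(U_\pm,V_\pm)$ in (2.3). Translate them, together with $\Xi_\pm$ and $\phi$, by $\mp T$, and call the translated cut-offs $\phi_\pm$. On $[-T,T]$ we have $\phi_+^2+\phi_-^2=1$. The operator $X=\sum_\pm\phi_\pm U_\pm V_\pm^*\phi_\pm$ is of trace class and satisfies $X=PXP$. Moreover,
$$X-PG=\sum_\pm\phi_\pm\Xi_\pm\phi_\pm+P\sum_\pm\phi_\pm[G,\phi_\pm]=\Xi_++\Xi_-+o(1) \tag{3.5}$$
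in Hilbert–Schmidt norm. The operators $\Xi_+M$ and $\Xi_-M$ are asymptotically orthogonal. By (3.3) and the localization step, $\limsup\Delta(X)$ is at most the sum of the two half-line functionals.

It remains to control the last term of (3.1). We have
$$\mu\|X\|_1-\mu^2nP_0=\langle X-PG,P\beta\rangle+O(1).$$
Here $\|P\beta\|\le\mu$ and $\|P\beta\|_2=O(\sqrt n)$. Approximating $\Xi_\pm$ in (3.5) by operators of finite rank shows that the right-hand side is $o(\sqrt n)$. This proves the first assertion.

For the second, put $\phi_1(t)=\phi(2t)$ and $X=\phi_1G\phi_1$. Then $\|X\|_1\le\mu P_0\|\phi_1\|^2$, and by (3.4)
$$\langle X,D_0\rangle=\mu^2P_0\|\phi_1\|^2-\tfrac12\langle[\phi_1,G],[\phi_1,\beta]\rangle=\mu^2P_0\|\phi_1\|^2+o(1).$$
Hence $\mu-o(1/n)\le\|D_0\|\le\mu$. Finally, $\Psi-\rho_T(u^{**})=P_0(\mu^2-\|D_0\|^2)$. □

*Proof of lemma 5.* Put $e_0=D_0z-K_0\zeta$ and $\Theta=\mu^2P-D_0^*D_0$. Then $\Theta\ge P(\mu^2-|\beta|^2)P\ge0$ and
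$$n\Psi-r(\pi)=\mu^2(nP_0-E\|z\|^2)+E\langle z,\Theta z\rangle+E\|E(e_0\mid Y)\|^2 .$$
The three terms are non-negative, so each is bounded. This proves (a). It also gives
$$E\|\Theta z\|^2+E\|(I-\Pi)z\|^2\le C,\qquad |E\langle\delta(Y),e_0\rangle|\le C\big(E\|\delta(Y)\|^2\big)^{1/2} \tag{3.6}$$
for every square integrable $\delta$.

(b) We have $\|K-K_0\|_2^2\le E\|(K-K_0)Y\|^2=E\|e_0\|^2-r(\Sigma)\le C$. This proves the claims about $K$ and $D$.

Put $\Omega=(I+M\Sigma M)^{1/2}$. Taking $\delta$ linear in (3.6) gives $\|(D_0\Sigma M-K_0)\Omega^{-1}\|_2\le C$. Multiply on the left by $D_0^*$, and use $\|\Theta\Sigma^{1/2}\|_2\le C$ and $\|\Sigma^{1/2}M\Omega^{-1}\|\le1$. We get
$$\|(\mu^2\Sigma M-D_0^*K_0)\Omega^{-1}\|_2\le C. \tag{3.7}$$
Thus $M\Sigma M\Omega^{-1}$ is uniformly bounded, and hence so are $M\Sigma M$ and $\Omega$. By (ii) and (3.6), $\|\Sigma\|\le C$ and $\|\Sigma(I-\Pi)\|_2\le C$. The symbol of $D_0^*K_0$ is $\mu^2\sigma M$. Removing $\Omega^{-1}$ from (3.7) and multiplying on the right by $M^{-1}\Pi$, we find that $\Sigma$ has symbol $\sigma$.

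(c) We may assume that $V$ is symmetric, of finite rank, and $\|V\|_2\le1$. By (3.6) and (b), replacing $V$ by $\Pi V\Pi$ changes $\langle z,Vz\rangle$ by $O(1)$ in $L_1$. So let $V=\Pi V\Pi$.

Put $\tilde Y=M^{-1}\Pi Y$. Then $E\|V\tilde Y\|^2\le C$. Terms bilinear in $z$ and $\zeta$, and centred terms quadratic in $\zeta$, have bounded variance. Using also (3.6), we obtain constants $c_1,c_2$, depending on $V$ and $T$, such that
$$\langle\tilde Y,V\tilde Y\rangle=\langle z,Vz\rangle+c_1+O(1),\qquad \mu^{-2}\langle D_0V\tilde Y,e_0\rangle=\langle z,Vz\rangle-c_2+O(1),$$
with remainders bounded in $L_1$ uniformly in $V$ and $T$. Apply (3.6) to
$$\delta=\operatorname{sign}\big(\langle\tilde Y,V\tilde Y\rangle-c_1-c_2\big)\,D_0V\tilde Y .$$
This gives $E|\langle z,Vz\rangle-c_2|\le C$. Replacing $c_2$ by the mean at most doubles the bound. □

*Proof of lemma 6.* By lemma 1, choose priors on the ball with $r(\pi)\ge r_T-1/n$. Lemma 5 applies to them. Put $e=Dz-K\zeta$ and $\kappa_T=E\|E(e\mid Y)\|^2$. Then $r(\pi)=r(\Sigma)-\kappa_T$, so
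$$r_T^L-r_T\ge\kappa_T-1/n .$$
Pass to a subsequence on which $\kappa_T\to\kappa'$; this limit is finite. We must show that $\kappa'\ge\kappa$.

Let $(\cdot)^\circ$ denote centring at the mean followed by division by $\sqrt n$. For bounded $f\in\mathcal H$, extended by zero outside $\mathcal A$, put
$$q(f)=\langle z,fz\rangle^\circ,\qquad\zeta_1(f)=\langle fz,\zeta\rangle^\circ,\qquad\zeta_2(f)=\langle\zeta,PfP\zeta\rangle^\circ .$$
Put also $A_f=P\beta f/M$ and
$$\hat q(f)=\langle Y,P(f/J)PY\rangle^\circ,\qquad\tilde q(f)=\mu^{-2}n^{-1/2}\langle A_fY,e\rangle .$$
The variable $\tilde q(f)$ is centred, because $K$ is the best linear estimator.

By lemma 5(b,c), changing the operator of a centred form by $o(\sqrt n)$ in Hilbert–Schmidt norm changes $(\cdot)^\circ$ by $o(1)$ in $L_1$. Multiplying symbols, we therefore have, up to $o(1)$ in $L_1$,
$$\hat q=q+\hat\zeta,\qquad\tilde q=q+\tilde\zeta,$$
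where
$$\hat\zeta(f)=2\zeta_1(f/M)+\zeta_2(f/J),\qquad\tilde\zeta(f)=\zeta_1(f/M-f\sigma M)-\zeta_2(f\sigma).$$
The variables $\zeta_1,\zeta_2$ have conditional mean zero given $z$, have bounded fourth moments, and are uncorrelated with each other. Their limiting covariances are $\int ff'\sigma$ and $2\int ff'$ respectively. Hence
$$E\hat\zeta(f)\hat\zeta(f')\to2\int ff'(\lambda^2-\sigma^2),\qquad E\hat\zeta(f)\tilde\zeta(f')\to-2\int ff'\sigma^2 . \tag{3.8}$$
In the same way, in $L_1$,
$$n^{-1}\langle A_fY,A_{f'}Y\rangle\to\mu^2\int ff'\lambda . \tag{3.9}$$

We next use the energy constraint. By lemma 5(a), $(\|z\|^2)^\circ\to0$ in $L_1$. For each $\eta>0$, the same holds for the energy at frequencies with $|L|\le\mu-\eta$. By lemma 5(c), the frequencies with $\mu-\eta<|L|\le\mu$ contribute at most $C$ times the square root of their measure. By (iii) this measure tends to zero with $\eta$. Therefore
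$$q(1)\to0\quad\text{in }L_1 . \tag{3.10}$$

Let $(f_j)$ be an orthonormal basis of $\mathcal H$ consisting of bounded functions, with $f_1$ constant. By lemma 5(c) each $q(f_j)$ is tight. Along a further subsequence, all the variables $q(f_j),\hat\zeta(f_j),\tilde\zeta(f_j)$ converge jointly in law. We keep the same letters for the limits and extend them by linearity. In the limit the noise variables still have conditional mean zero given $q$, and their covariances are given by (3.8).

Let $g:\mathbb R^p\to\mathbb R^p$ be continuous with compact support. Put $g_j=g_j(\hat q(f_1),\dots,\hat q(f_p))$ and $\delta=n^{-1/2}\sum g_jA_{f_j}Y$. Then $\kappa_T\ge2E\langle\delta,e\rangle-E\|\delta\|^2$. The products $g_j\tilde q(f_j)$ are uniformly integrable, because $g_j\hat q(f_j)$ is bounded and $\tilde q-\hat q=\tilde\zeta-\hat\zeta+o(1)$. By (3.9), the limit variables satisfy
$$\kappa'\ge\mu^2E\Big[2\sum_jg_j\tilde q(f_j)-\int\lambda\Big(\sum_jg_jf_j\Big)^2\Big]. \tag{3.11}$$

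Let $f$ be a unit vector in the span of the basis. In (3.11) take $\sum g_jf_j=\chi\,\hat q(f)f/\sup_{\mathcal A}\lambda$, where $0\le\chi\le1$ is a cut-off with compact support. Writing $m=E\chi\hat q(f)^2$, we get $m-C\sqrt m\le C$. Letting $\chi\uparrow1$ gives $E\hat q(f)^2\le C$, uniformly in $f$. Hence
$$Eq(f)q(f')=2\langle f,Sf'\rangle$$
defines a bounded operator $S\ge0$. By (3.10) it is admissible.

By dominated convergence, (3.11) now holds for linear maps $g$. Let $\Lambda$ be the matrix of such a map, regarded as an operator on $\mathcal H$. By (3.8),
$$\kappa'\ge2\mu^2\big[2\operatorname{tr}\Lambda(S-\sigma^2)-\operatorname{tr}\lambda\Lambda(S+\lambda^2-\sigma^2)\Lambda^*\big].$$
Finite matrices are dense among Hilbert–Schmidt operators. The supremum of the right-hand side is therefore $\kappa(S)$, which is at least $\kappa$. □

*Proof of lemma 7.* Fix an admissible $S$ with $\kappa(S)<\infty$. Then $S-\sigma^2$ is Hilbert–Schmidt.

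*Reduction to finitely many bands.* Partition $\mathcal A$ into symmetric cells $\mathcal A_1,\dots,\mathcal A_p$ of positive measure, with indicators $1_j$. Let $\mathcal P$ replace a function on each cell by its average with weight $\sigma^2$. The operator
$$S'=\sigma^2+\mathcal P^*(S-\sigma^2)\mathcal P \tag{3.12}$$
is admissible, since $\langle f,S'f\rangle=\|\sigma(f-\mathcal Pf)\|^2+\langle\mathcal Pf,S\mathcal Pf\rangle$.

We choose the partition as follows. Fix one cell of small diameter in $|\omega|$ on which $\sigma$ varies by a factor of at most 2. Attach to it the set $\{0<\sigma\le\eta\}$, with $\eta$ so small that this set is disjoint from the cell and has smaller measure. Cut the rest of $\mathcal A$ into cells of the first kind.

On each cell the supremum of $\sigma^2$ is at most 8 times its mean, so $\|\mathcal P\|\le8$. As the diameters tend to zero, $\mathcal P^*(\sigma^2f)=\sigma^2\mathcal Pf\to\sigma^2f$ for every uniformly continuous $f$. Thus $\mathcal P^*\to I$ strongly. It follows that $S'-S\to0$ in Hilbert–Schmidt norm, and $\kappa(S')\to\kappa(S)$. It therefore suffices to prove $\limsup(r_T^L-r_T)\le\kappa(S')$ for a fixed partition.

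Let $\alpha,\hat\alpha,w$ be the diagonal matrices with entries
$$\alpha_j=\int_{\mathcal A_j}\sigma^2,\qquad\hat\alpha_j=\int_{\mathcal A_j}\frac{\sigma^4}{\lambda^2},\qquad w_j=\mu^2\int_{\mathcal A_j}\frac{\sigma^4}\lambda . \tag{3.13}$$
Put $s_{jk}=\langle1_j,S1_k\rangle$ and $Z=\alpha^{-1}(s-\alpha)\alpha^{-1}$. Then $S'-\sigma^2=\mathcal TZ\mathcal T^*$, where $\mathcal T$ maps the $j$th basis vector of $\mathbb R^p$ to $\sigma^21_j$. The Woodbury identity gives $\mathcal T^*(\lambda^2+\mathcal TZ\mathcal T^*)^{-1}\mathcal T=(\hat\alpha^{-1}+Z)^{-1}$. Hence
$$\kappa(S')=2\operatorname{tr}\,wZ(\hat\alpha^{-1}+Z)^{-1}Z . \tag{3.14}$$

*The Gaussian reference prior.* By lemma 1, there is a finite-dimensional subspace of $L_2(-T,T)$ on which the maximum of $r(\Sigma)$, subject to $\operatorname{tr}\Sigma=nP_0$, is at least $r_T^L-1/n$. Let $\Sigma$ be a maximizer, and let $K$ attain $r(\Sigma)$.

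The gradient of $r$ at $\Sigma$ is $D^*D$. By the first-order condition, $\|Dz\|^2=\mu_T^2\|z\|^2$ on the range of $\Sigma$, for some number $\mu_T$. Thus $KY$ has risk
$$r(\Sigma)-\mu_T^2(nP_0-\|z\|^2) \tag{3.15}$$
on this range, and $\mu_T^2\le\Psi/P_0$.

Under $N(0,\Sigma)$ write $z=\hat z+\eta$, where $\hat z=E(z\mid Y)$ and $\eta\sim N(0,\Gamma)$ is independent of $Y$. Then $PLz-KY=PL\eta$. By lemma 5, $\Sigma$ is uniformly bounded and has symbol $\sigma$. We have $0\le\Gamma\le\Sigma$, $\Gamma(I+J\Sigma)=\Sigma$ and $(I+J\Sigma)^{-1}=I-J\Gamma$. Hence $\Gamma$ has symbol $\sigma/(J\lambda)$, and the covariance $\Sigma-\Gamma$ of $\hat z$ has symbol $\sigma^2/\lambda$.

*The prior on the ball.* Let $A_j$ be the frequency projection onto $\mathcal A_j$, with the complement of $\mathcal A$ added to the last cell. Put
$$q_j(z)=n^{-1/2}(\langle z,A_jz\rangle-\operatorname{tr}A_j\Sigma).$$
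Then $\sum q_j=n^{-1/2}(\|z\|^2-nP_0)$.

Since $S1=0$, the law $N(0,2s)$ is carried by the hyperplane $\sum q_j=0$. Restrict this law to $\|q\|\le\ell$ and divide it by the density of $N(0,2\alpha)$. Call the resulting finite measure $\Phi$. Choose smooth compactly supported functions $\Phi_n\ge0$, supported in $\{-1/n\le\sum q_j\le0\}$, such that the measures $\Phi_n\,dq$ converge weakly to $\Phi$.

Let $\pi$ have density proportional to $\Phi_n(q(z))$ with respect to $N(0,\Sigma)$. It is carried by the shell $nP_0-n^{-1/2}\le\|z\|^2\le nP_0$.

Put $f(v)=E\Phi_n(q(v+\eta))$. Gaussian integration by parts gives $E_\pi(\eta\mid Y)=\Gamma\nabla f(\hat z)/f(\hat z)$. By (3.15),
$$r_T^L-r_T\le r_T^L-r(\pi)=\frac{E\big[\|PL\Gamma\nabla f(\hat z)\|^2/f(\hat z)\big]}{Ef(\hat z)}+o(1). \tag{3.16}$$
Here and below expectations are taken under the Gaussian prior, and $0/0=0$.

*Bounds on $f$.* For $t\in\mathbb R^p$ put $A_t=\sum t_jA_j$, $V_t=\Gamma^{1/2}A_t\Gamma^{1/2}$ and $\chi(t,v)=Ee^{it\cdot q(v+\eta)}$. Then
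$$f(v)=(2\pi)^{-p}\int\chi(t,v)\hat\Phi_n(t)\,dt,\qquad\hat\Phi_n(t)=\int e^{-it\cdot q}\Phi_n(q)\,dq ,$$
and the functions $\hat\Phi_n$ converge pointwise and boundedly.

We have $\|V_t\|\le C\|t\|$. The symbol of $\Gamma$ is positive on $\mathcal A$, so $\|V_t\|_2^2\ge cn\|t\|^2$ for large $n$. By concavity of the logarithm,
$$|\chi(t,v)|\le\det(I+4V_t^2/n)^{-1/4}\le(1+C\|t\|^2/n)^{-cn}. \tag{3.17}$$
For large $n$ this is at most a constant times any prescribed negative power of $1+\|t\|$.

Integration by parts gives $\nabla\chi=2in^{-1/2}A_t(v\chi+\Gamma\nabla\chi)$. Solving for the gradient,
$$\nabla\chi=\frac{2i}{\sqrt n}\,\chi\,\Big(A_t+\frac{2i}{\sqrt n}A_t\Gamma^{1/2}\Big(I-\frac{2i}{\sqrt n}V_t\Big)^{-1}\Gamma^{1/2}A_t\Big)v. \tag{3.18}$$
The second operator inside the large brackets has norm at most $C\|t\|^2/\sqrt n$. Differentiating once more and using (3.17), we obtain
$$0\le f\le C,\qquad\|\nabla^2f(v)\|\le C(1+\|v\|^2/n).$$
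Let $C_v$ be a sufficiently large constant multiple of $1+\|v\|^2/n$. Taylor's formula gives $0\le f(v)-b\|\nabla f(v)\|+C_vb^2/2$ for $0\le b\le1$. Taking $b=(2f(v)/C_v)^{1/2}$ yields Glaeser's inequality [15],
$$\|\nabla f(v)\|^2/f(v)\le2C_v .$$
The random variables in (3.16) are therefore uniformly integrable.

*The limit.* A centred quadratic polynomial in Gaussian variables is asymptotically normal if its variance converges and its quadratic part tends to zero in operator norm. Put $\tau_j=\langle\hat z,A_j\hat z\rangle^\circ$. Then $\tau$ converges in law to $N(0,2\hat\alpha)$. Given $Y$, the vector $q(z)-\tau$ is centred, with covariance
$$n^{-1}\big(4\langle A_j\hat z,\Gamma A_k\hat z\rangle+2\operatorname{tr}A_j\Gamma A_k\Gamma\big)\to2(\alpha-\hat\alpha)_{jk}$$
in probability. Hence, for each $t$,
$$\chi(t,\hat z)-\exp\{it\cdot\tau-t\cdot(\alpha-\hat\alpha)t\}\to0$$
in probability.

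Let $f_\infty>0$ be the convolution of $\Phi$ with the density of $N(0,2(\alpha-\hat\alpha))$. By (3.17), (3.18) and dominated convergence,
$$f(\hat z)=f_\infty(\tau)+o_P(1),\qquad\nabla f(\hat z)=\frac2{\sqrt n}\sum_j\partial_jf_\infty(\tau)A_j\hat z+o_P(1).$$
Since $|L|\sigma/(J\lambda)=\mu\sigma$, we also have $n^{-1}\langle PL\Gamma A_j\hat z,PL\Gamma A_k\hat z\rangle\to w_{jk}$ in probability. So the right-hand side of (3.16) tends to
$$\frac{4\sum_jw_j\,E\big[(\partial_jf_\infty(\tau))^2/f_\infty(\tau)\big]}{Ef_\infty(\tau)},\qquad\tau\sim N(0,2\hat\alpha). \tag{3.19}$$

Now let $\ell\to\infty$. By the Cauchy–Schwarz inequality, $(\partial_jf_\infty)^2/f_\infty$ is at most a constant times the same convolution, without truncation and with the extra factor $(q_j-\tau_j)^2$. This majorant is integrable, so we may pass to the limit in (3.19).

Without truncation, $f_\infty$ is the likelihood ratio of $\tau$ when the law $N(0,2\alpha)$ of $q$ is replaced by $N(0,2s)$ and the conditional law of $\tau$ given $q$ is kept. The new law of $\tau$ is $N(0,2(\hat\alpha+\hat\alpha Z\hat\alpha))$. Thus
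$$\nabla\ln f_\infty=\tfrac12\big(\hat\alpha^{-1}-(\hat\alpha+\hat\alpha Z\hat\alpha)^{-1}\big)\tau .$$
Under the new law this vector has covariance $\frac12Z(\hat\alpha^{-1}+Z)^{-1}Z$. Hence (3.19) tends to (3.14), and the lemma follows. □

## 4. Discussion

Under (i)–(iii), the estimators that are equivalent in [1] separate at order $1/T$. The filter of [1] is not second-order minimax even among linear estimators, and no linear estimator is second-order minimax among all estimators.

The two constants depend on different features of the model. The constant $\gamma$ measures the failure of time limitation to commute with convolution. When $J$ is constant and $L\ge0$, soft thresholding of eigenvalues gives
$$J\inf_X\Delta(X)=2T\int(L-\mu)_+^2\,d\omega-\operatorname{tr}(PLP-\mu)_+^2 .$$
This is a boundary correction of the Szegő type studied by Widom [16], and (2.3) is its counterpart for coloured noise and a non-trivial kernel. The constant $\kappa$ depends only on $|L|$ and $J$ in the pass band $\mathcal A$. The operator $2S$ in (2.4) describes the covariance of the spectral energy of the signal, and the condition $S1=0$ says that the total energy does not fluctuate.

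Several questions remain open. The constants are given by variational problems, and we have no closed form for them in general. The gain $\kappa$ is established through the minimax theorem, so the proof does not exhibit one explicit estimator attaining it. When (iii) fails we have only the bounds of theorem 1. We have not treated the discrete observation scheme of [1], or limits in which $\varepsilon$ varies with $T$.

## References

[1] Ermakov M S 1992 Minimax estimation in a deconvolution problem *J. Phys. A: Math. Gen.* **25** 1273–82

[2] Pinsker M S 1980 *Probl. Inform. Transm.* **16** 120–33

[3] Ermakov M S 1990 *Inverse Problems* **6** 863–72

[4] Belitser E N and Levit B Ya 1995 *Math. Methods Statist.* **4** 259–73

[5] Allard T 2025 Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem, arXiv:2510.22441

[6] Levit B Ya 1980 *Teor. Veroyatn. Primen.* **25** 561–76

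[7] Golubev G K and Khasminskii R Z 1999 *Probl. Peredachi Inf.* **35** (2) 51–66

[8] Marchand É 1993 *Canad. J. Statist.* **21** 359–66

[9] Dicker L H 2016 *Bernoulli* **22** 1–37

[10] Juditsky A and Nemirovski A 2018 *Ann. Statist.* **46** 1603–29

[11] Pilz J 1986 *J. Statist. Plann. Inference* **13** 297–318

[12] Cycon H L, Froese R G, Kirsch W and Simon B 1987 *Schrödinger Operators* (Berlin: Springer)

[13] Gill R D and Levit B Y 1995 *Bernoulli* **1** 59–79

[14] Aubin J-P and Ekeland I 1984 *Applied Nonlinear Analysis* (New York: Wiley)

[15] Glaeser G 1963 *Ann. Inst. Fourier* **13** 203–10

[16] Widom H 1982 *J. Operator Theory* **8** 279–98
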